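\documentclass{report}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[chapter]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\title{A Counting Proof of the Curse of Dimensionality\\
for Pivot-based Indexes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\chapter*{Abstract}
We give a short, self-contained proof of Volnyansky's lower bound for
pivot-based similarity search. The domains are separable metric spaces with
normal concentration of measure, median distance bounded away from zero, and
balls of VC dimension $O(d)$. The dataset is an i.i.d.\ sample of size $n$,
with $d=\omega(\log n)$ and $d=n^{o(1)}$.

With high probability, for any $k\leqslant n$ pivots in the domain and all but
a fraction $1/n$ of query centres, a range query of at least the nearest
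neighbour radius discards only $O(kd)$ points. An index with $k=o(n/d)$ pivots
therefore needs $(1-o(1))n$ distance computations for such a query.

The proof replaces the uniform convergence theorem of Vapnik and Chervonenkis
by one count in a sample of size $n^2$. It covers the whole range $k=o(n/d)$
of the original statement, where the earlier arguments need an extra
logarithmic factor.

\chapter*{Introduction}
Suppose we have recorded a bird and want the closest match in a large archive
of songs. Comparing two recordings is slow, so we compare the whole archive
with a few reference songs in advance. When our recording arrives we compare it
with the references too, and the triangle inequality rules out part of the
archive unheard. The references are called pivots.

The main theorem of Volnyansky's thesis \cite{V} says that, for random data in
a suitably normalized high-dimensional space, almost nothing is ruled out. The
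difficulty is that the pivots may be any points of the space, chosen after the
data have been seen. The proofs in \cite{V,VP,P12} handle this by estimating
the VC dimension of intersections of $k$ spherical shells and then invoking
uniform convergence of empirical measures. We treat one shell at a time and
show directly that, with high probability, no pivot has more than $O(d)$
datapoints outside its shell.

Chapter 1 fixes the model, including the normalization of distances that the
theorem needs. Chapter 2 attaches a shell to every point of the space.
Chapter 3 contains the count. In Chapter 4 we deduce the theorem and compare
the proof with earlier ones. No result from the literature is used without
proof, apart from textbook measure theory and topology.

\chapter{Similarity search with pivots}
Throughout, $(\Omega,\rho)$ is a metric space with a Borel probability measure
$\mu$. We make the usual convention that $\Omega$ is separable, so that $\rho$
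is measurable for $\mu\otimes\mu$. The \emph{dataset} $X=(X_1,\dots,X_n)$ is
an i.i.d.\ sample from $\mu$, and its points are counted with multiplicity.

\section{The cost of a query}
A \emph{range query} $(q,r)$ asks for the datapoints within distance $r$ of
$q\in\Omega$. An index with pivots $p_1,\dots,p_k\in\Omega$ \emph{discards} a
datapoint $x$ if
\[
 \max_{1\leqslant i\leqslant k}|\rho(q,p_i)-\rho(x,p_i)|>r .
\]
The distances from $q$ to the pivots and to the remaining datapoints must be
computed, so
\begin{equation}\label{eq:cost}
 \text{cost}=k+n-\#\{\text{discarded datapoints}\}.
\end{equation}
We call a query \emph{admissible} if $r\geqslant\min_j\rho(q,X_j)$.
Proportions of queries are measured by drawing the centre $q$ from $\mu$. Our
bounds hold for all admissible radii at once.

\section{The scale of distances}
We assume that the median distance between two random points is at least some
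$M>0$, and use this in the form
\begin{equation}\label{eq:scale}
 (\mu\otimes\mu)\{(x,y):\rho(x,y)\geqslant M\}\geqslant 1/2 .
\end{equation}
For a sequence of spaces, $M$ does not depend on $d$. This normalization is
imposed in \cite{V} in the section on query radii and is used in the proof of
the main theorem there, although the statement does not repeat it.
Example~\ref{eg:scale} shows that it cannot be left out.

\chapter{Concentration of measure}
\begin{definition}
For $s>0$ let $A_s$ be the open $s$-neighbourhood of $A\subset\Omega$. The
\emph{concentration function} of $\Omega$ is
\[
 \alpha(s)=\sup\{1-\mu(A_s): A\text{ Borel},\ \mu(A)\geqslant 1/2\}.
\]
A sequence of spaces has \emph{normal concentration} if
$\alpha_d(s)\leqslant C\mathrm e^{-cs^2d}$ for all $s>0$, with $C,c>0$ fixed.
\end{definition}

\begin{example}\label{eg:scale}
Let $\Omega_d=[0,d^{-1/2}]$ with the uniform measure. Then
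$\alpha_d(s)\leqslant\mathrm e^{1-s^2d}$, and the balls are intervals, of VC
dimension $2$. Yet the single pivot $0$ discards every point outside the query
ball. For almost every dataset, each query of nearest neighbour radius costs
at most $3$. The only hypothesis of Theorem~\ref{thm:main} that fails is the
lower bound on the median distance.
\end{example}

Put $t=M/9$. For each $p\in\Omega$ fix a median $m_p$ of the function
$\rho(p,\cdot)$, and define the open set
\[
 E_p=\{x\in\Omega:|\rho(p,x)-m_p|>t\}.
\]
Its complement is the \emph{shell} of $p$. The next lemma says that the shell
has large measure, is thin, and stays away from its centre.

\begin{lemma}\label{lem:shell}
Assume \eqref{eq:scale} and $\alpha(t)\leqslant 1/8$. For every $p\in\Omega$:
\begin{enumerate}
\item[(a)] $\mu(E_p)\leqslant 2\alpha(t)$;
\item[(b)] if $x,y\notin E_p$, then $|\rho(p,x)-\rho(p,y)|\leqslant 2t$;
\item[(c)] if $y\notin E_p$, then $\rho(p,y)>2t$.
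\end{enumerate}
\end{lemma}
\begin{proof}
The sets $\{\rho(p,\cdot)\leqslant m_p\}$ and $\{\rho(p,\cdot)\geqslant m_p\}$
each have measure at least $1/2$. A point in the $t$-neighbourhoods of both
lies outside $E_p$, which gives (a). Part (b) is immediate from the definition.

If (c) fails, then by (b) the whole shell lies within $4t$ of $p$, so its
diameter is at most $8t<M$. By (a), two random points both fall in the shell
with probability at least $(3/4)^2>1/2$. This contradicts \eqref{eq:scale}.
\end{proof}

\chapter{Counting in a larger sample}
A family of sets \emph{shatters} a finite set if every subset of that set is
its intersection with some member of the family. The \emph{VC dimension} is
the largest size of a shattered set. We need only the following weak form of
the Sauer--Shelah lemma \cite{VC,Sa,Sh}, and include the standard proof.

\begin{lemma}\label{lem:sauer}
A family $\mathcal F$ of subsets of an $N$-point set, of VC dimension at most
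$V$, has at most $(N+1)^V$ members.
\end{lemma}
\begin{proof}
We use induction on $N$. If $N=0$ or $V=0$ there is at most one member.
Otherwise fix a point $z$. Let
$\mathcal F'=\{A\setminus\{z\}:A\in\mathcal F\}$, and let $\mathcal F''$
consist of the members of $\mathcal F'$ that arise from two different sets
$A$. Adding $z$ to a set shattered by $\mathcal F''$ gives a set shattered by
$\mathcal F$. Hence
$|\mathcal F|=|\mathcal F'|+|\mathcal F''|\leqslant N^V+N^{V-1}
\leqslant(N+1)^V$.
\end{proof}

We say that a set $E$ \emph{cuts out} the index set $\{i:z_i\in E\}$ from a
tuple $(z_1,\dots,z_N)$. A very small set that contains $m$ points of a random
tuple is likely to contain no others, and so to cut out exactly those $m$.
This can happen only rarely if few index sets can be cut out.

\begin{lemma}\label{lem:count}
Let $1\leqslant m\leqslant n\leqslant N$. Let $\mathcal E$ be a family of open
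sets, each of measure at most $1/(2N)$, whose members cut out at most $T$
different index sets from any $N$-tuple. Then
\[
 P(\text{some }E\in\mathcal E\text{ contains at least }m\text{ datapoints})
 \leqslant 2T\,(n/N)^m .
\]
\end{lemma}
\begin{proof}
Let $\theta$ be the probability that $m$ independent random points lie in a
common member of $\mathcal E$. This event is the open set
$\bigcup_{E\in\mathcal E}E^m\subset\Omega^m$. By separability, countably many
members give the same union. We may therefore take $\mathcal E$ countable,
and all the events below are measurable.

Draw $Z_1,\dots,Z_N$ independently from $\mu$ and fix a set $I$ of $m$
indices. With probability $\theta$, the points $Z_i$, $i\in I$, lie in a
common member; let $E$ be the first such member. Given these $m$ points, all
the others avoid $E$ with probability at least $1-N\mu(E)\geqslant1/2$. So $I$
is cut out with probability at least $\theta/2$. Summing over $I$,
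\[
 \binom Nm\frac\theta2\leqslant T .
\]
By the union bound, the probability in the statement is at most
\[
 \binom nm\theta\leqslant 2T\binom nm\Big/\binom Nm\leqslant 2T\,(n/N)^m .
 \qedhere
\]
\end{proof}

\chapter{Linking the space and the dataset}
We first put the lemmas together for a single space.

\begin{theorem}\label{thm:finite}
Let $V\geqslant1$ and $n\geqslant2$ be integers. Assume that the closed balls
of $\Omega$ have VC dimension at most $V$, that \eqref{eq:scale} holds, and
that $\alpha(M/9)\leqslant 1/(4n^2)$. Then, with probability at least
$1-2n^{-V}$, the dataset has the following property. For every $k\leqslant n$
and all pivots $p_1,\dots,p_k\in\Omega$, there is a set $Q$ with
$\mu(Q)\geqslant1-1/n$ such that every admissible query centred in $Q$
discards at most $7Vk$ datapoints.
\end{theorem}
\begin{proof}
Take $N=n^2$. By Lemma~\ref{lem:shell}(a), each $E_p$ has measure at most
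$1/(2N)$. By (c) we have $p\in E_p$, so $m_p>t$. Thus $E_p$ is the union of an
open ball and the complement of a closed ball. On a finite set the open ball
agrees with a slightly smaller closed one. By Lemma~\ref{lem:sauer}, the sets
$E_p$ therefore cut out at most $(N+1)^{2V}\leqslant n^{6V}$ index sets from
any $N$-tuple. Lemma~\ref{lem:count} with $m=7V$ shows that, except with
probability at most $2n^{6V}n^{-7V}=2n^{-V}$,
\begin{equation}\label{eq:few}
 \text{every }E_p,\ p\in\Omega,\text{ contains fewer than }7V
 \text{ datapoints}.
\end{equation}
(If $7V>n$, this holds trivially.)

Fix a dataset satisfying \eqref{eq:few}, and any pivots. Let $Q$ be the
intersection of the shells of the $n$ datapoints and the $k$ pivots. Its
complement has measure at most $(n+k)/(2n^2)\leqslant1/n$.

Let $(q,r)$ be admissible with $q\in Q$. Since $q$ lies in the shell of every
datapoint, (c) gives $r>2t$. Since $q$ lies in the shell of $p_i$, (b) shows
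that $p_i$ discards no point of that shell. So every discarded datapoint lies
in $E_{p_1}\cup\dots\cup E_{p_k}$, and by \eqref{eq:few} there are at most
$7Vk$ of them.
\end{proof}

\section{Main result}
\begin{theorem}\label{thm:main}
Let $(\Omega_d,\rho_d,\mu_d)$ be separable metric spaces with Borel
probability measures. Assume that they have normal concentration, that their
median distances are at least a fixed $M>0$, and that their closed balls have
VC dimension $O(d)$. Let $X_d$ be an i.i.d.\ sample of size $n_d$ from
$\mu_d$, where
\[
 d=\omega(\log n_d),\qquad d=n_d^{o(1)},
\]
and let $k_d=o(n_d/d)$. Fix $\varepsilon>0$.

Then for all large $d$, outside an event of probability less than
$\eta_d=2^{-d}$, the following holds for every choice of $k_d$ pivots in
$\Omega_d$: all admissible queries, except those centred in a set of measure
at most $1/n_d$, cost at least $(1-\varepsilon)n_d$.

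In particular, for all large $d$, the probability that at least half of the
admissible queries cost less than $(1-\varepsilon)n_d$ is below $\eta_d$,
however the pivots are selected. It is thus eventually below any fixed
$\eta>0$, and
\[
 \lim_{D\to\infty}\prod_{d=D}^\infty(1-\eta_d)=1 .
\]
\end{theorem}
\begin{proof}
Bound the VC dimension by $V=Kd$, with $K\geqslant1$ a fixed integer. For
large $d$, the three growth conditions give respectively
\[
 C\mathrm e^{-cM^2d/81}\leqslant\frac1{4n_d^2},\qquad
 n_d\geqslant5,\qquad
 7Vk_d\leqslant\min(\varepsilon,1)\,n_d .
\]
So Theorem~\ref{thm:finite} applies, with failure probability at most
$2\cdot5^{-d}<2^{-d}$. By \eqref{eq:cost}, each admissible query centred in
$Q$ costs at least $n_d-7Vk_d\geqslant(1-\varepsilon)n_d$. The remaining
centres have measure at most $1/n_d<1/2$. Finally,
$\prod_{d\geqslant D}(1-2^{-d})\geqslant1-\sum_{d\geqslant D}2^{-d}\to1$.
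\end{proof}

This is the theorem of \cite{V}, with ``half of the queries'' improved to all
but a fraction $1/n_d$. Two further conclusions follow under the same
assumptions; we drop the subscript $d$.

First, the proof in \cite{V} also asserts a failure probability of
$\exp(-d^{\omega(1)})$. To obtain it, take $\varepsilon<1$ and apply
Lemma~\ref{lem:count} to the unions $E_{p_1}\cup\dots\cup E_{p_k}$, with
$N=n^2$, $T=n^{6Vk}$ and $m=\lceil\varepsilon n\rceil$. For large $d$ these
unions have measure at most $2k\alpha(t)\leqslant1/(2N)$. So each contains
fewer than $\varepsilon n$ datapoints, except with probability at most
$2n^{6Vk-\varepsilon n}\leqslant2n^{-\varepsilon n/2}$. This can be used in
place of \eqref{eq:few}, and $n=d^{\omega(1)}$ gives the stated rate.

Second, there is a lower bound with no restriction on $k$. For the datasets
and queries of Theorem~\ref{thm:finite}, the cost is at least
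$k+\max(0,\,n-7Vk)\geqslant n/(7V)$, and if $k>n$ it exceeds $n$. So with high
probability every pivot index costs $\Omega(n/d)$ on all but a fraction $1/n$
of the admissible queries.

\section{Earlier work}
The theorem is stated in \cite{V} and in the paper of Volnyansky and Pestov
\cite{VP}. Both bound the VC dimension of the possible discarded regions by
$O(kd\log k)$ and need this to be $o(n)$, which does not follow from
$k=o(n/d)$. The closest earlier proof, and the simplest we know, is Pestov's
corrected version \cite[Theorem~4.1]{P12}. It normalizes the mean distance,
assumes $k=o(n/(d\log n))$, and gives the bound $\Omega(n/(d\log n))$ for
unrestricted $k$. We know of no earlier complete proof for the whole range
$k=o(n/d)$. For pivots restricted to the dataset, Pestov also showed that no
VC theory is needed \cite[Corollary~4.2]{P12}.

The proofs for arbitrary pivots rest on three separate results: a theorem on
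the distance to the nearest neighbour, a bound on the VC dimension of $k$-fold
intersections, and the uniform convergence theorem. Here the first is replaced
by Lemma~\ref{lem:shell}(c), applied to the datapoints. The second is not
needed, because \eqref{eq:few} concerns one pivot at a time. The third is
replaced by Lemma~\ref{lem:count}, which requires no tail inequality.

The ingredients have well-known sources. The use of concentration in
similarity search goes back to \cite{P00}, and the shells around the pivots
appear in \cite{V,VP,P12}. Lemma~\ref{lem:shell}(a) is L\'evy's inequality; see
\cite{MS}. Lemma~\ref{lem:count} is a variant of the double sampling argument
of Vapnik and Chervonenkis \cite{VC}. A sample of size $n^2$ was used in that
argument by Devroye \cite{D}, and a long second sample by Koml\'os, Pach and
Woeginger \cite{KPW}. Counting sets through their chance of being missed by
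the rest of a sample is in the spirit of Clarkson and Shor \cite{CS}.

Our contribution is to notice that the sets $E_p$ are small enough for a
sample of size $n^2$ to miss them altogether. The number $T$ and the factor
$(n/N)^m$ are then both controlled by powers of $n$, so $m=O(d)$ suffices and
no logarithm appears.

\end{document}
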